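\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\top}
\def\var{\mathrm{var}}
\def\one{\mathbf{1}}
\def\tX{\widetilde X}

\begin{document}

\title{\bf Semi-supervised inference from summary statistics:\\ how many folds are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Qi and Zhang showed that pooled moments of an unlabeled sample suffice for estimating a mean, so that cross-fitting can be confined to the labeled sample. They left regression coefficients open. We show that in high dimensions these require the unlabeled sample to be split, and we determine what each way of splitting achieves. Suppose that $n$ labeled records follow a sparse linear outcome model under covariate-dependent labeling, and that $N\ge n$ unlabeled records are released only as the Gram matrices of $K$ folds with fixed proportions $\pi$. Over a class of sub-Gaussian and localized designs with $d\le N/(\log N)^2$ regressors, the minimax rate for a least squares coefficient of the unlabeled population is $n^{-1/2}+(d/N)^{R(\pi)}$. The integer $R(\pi)$ is computed by linear algebra. It is $K$ for equal folds and $2^K-1$ for folds that double in size. A generalized jackknife attains the rate. The least favorable design has rare covariates and no intercept. If an intercept is required, the rate is unchanged for $K=1$, and for every other $\pi$ a lower bound holds with some finite exponent. We also show that splitting the labeled sample is necessary for the mean. Under covariate-independent labeling with $n^{1/2}\ll d\ll n$ and a possibly misspecified linear model, no estimator based on pooled labeled moments asymptotically improves on the worst-case risk of the sample mean.
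\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Outcomes are often recorded in a small study, while covariates are available for a larger population whose records cannot be shared. Yu, Qi and Zhang (2024) showed that the mean outcome of such a population can be estimated at the root-$n$ rate, in high dimensions, from the pooled mean and Gram matrix of its covariates. Earlier cross-fitted methods needed these summaries fold by fold (Zhang and Bradic, 2022). The new observation was that splitting the labeled sample is enough. The authors suggested that similar savings may exist in other uses of cross-fitting, and named regression coefficients as a next target.

Their setting turns the need for cross-fitting into a question about information. An analyst who holds the records can always split them, so that one can only compare particular estimators. An analyst who receives one table per fold faces a different statistical experiment for each way of splitting. Lower bounds for that experiment apply to every procedure. We can therefore ask which samples must be split, into how many folds, and of what sizes.

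Pooling Gram matrices loses nothing for computing the least squares estimator. We will see that it can lose a great deal for estimating the target of least squares.

\subsection{Related literature}

Semi-supervised mean estimation is studied by Zhang, Brown and Cai (2019) and Zhang and Bradic (2022). Chakrabortty and Cai (2018) and Chen and Zhang (2025) treat regression coefficients with individual unlabeled records. Hu et al.\ (2026) and Sheng, Sun and Huang (2026) combine individual data with external summaries.

In a misspecified linear model, least squares can have bias of order $d/N$. With individual records, first-order corrections reach dimension about $N^{2/3}$ (Chang, Kuchibhotla and Rinaldo, 2023; Lin et al., 2024). Higher-order corrections reach nearly linear dimension (Liu et al., 2017; Chang and Kuchibhotla, 2026). Lei and Ding (2021) study the related bias of a regression-adjusted mean.

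Combining estimates from different sample sizes to cancel bias goes back to Quenouille (1956) and Schucany, Gray and Owen (1971). It is developed by Dhaene and Jochmans (2015), Jiao and Han (2020) and, for functionals of Gaussian covariance operators, Koltchinskii (2022). The preprint arXiv:2612.32361 pools groups to form means of several sizes and recovers moments by the same extrapolation. Our estimator belongs to this family. Our main contribution is the converse: no use of the fold summaries has a better worst-case rate. We know of no earlier lower bound of this kind. Its closest classical relative is the result of Halmos (1946) on the number of observations needed for unbiased estimation. The proof uses Poissonization and two priors, as in Wu and Yang (2016), with a different construction of the priors.

\subsection{Our contributions}

Section~\ref{sec:upper} attaches an integer $R(\pi)$ to every vector $\pi$ of fold proportions. Under a sparse linear outcome model and the design conditions stated there, we construct an estimator of a regression coefficient with error
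\[
n^{-1/2}+(d/N)^{R(\pi)}.
\]
The number $d$ of regressors may exceed the number of labels. Section~\ref{sec:lower} shows that this rate is minimax for every $\pi$, with no logarithmic gap. Root-$n$ estimation over the class is thus possible exactly when $d=O(Nn^{-1/\{2R(\pi)\}})$.

Two consequences follow. Every additional equal fold strictly enlarges the feasible dimension. Equal folds are also far from the best choice: $K$ folds that double in size are as good as $2^K-1$ equal ones. Table~\ref{tab} gives examples.

\begin{table}[h]
\centering
\caption{Largest $\kappa$ for which root-$n$ estimation is possible over the class $\mathcal P$ of Section~\ref{sec:setup}, when $n\asymp N$ and $d\asymp N^{\kappa}$}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
Number of folds & 1 & 2 & 3 & 4 & 5\\
\midrule
Equal sizes & $1/2$ & $3/4$ & $5/6$ & $7/8$ & $9/10$\\
Sizes $1:2:4:\cdots$ & $1/2$ & $5/6$ & $13/14$ & $29/30$ & $61/62$\\
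\bottomrule
\end{tabular}
\end{table}

The design that gives the exact exponent has no intercept and is not sub-Gaussian. We treat both restrictions separately. With an intercept, the rate for $K=1$ is unchanged, and every $\pi$ has a lower bound with a finite exponent. For sub-Gaussian designs with an intercept, and $n\asymp N$, the threshold for $K=1$ is still $d\asymp N^{1/2}$.

Section~\ref{sec:mean} returns to the mean under covariate-independent labeling. If the labeled sample is available only through pooled first and second moments, unlabeled data give no worst-case gain when $n^{1/2}\ll d\ll n$. The splitting that Yu, Qi and Zhang retain therefore cannot be removed from a method based on such moments.

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\one$ for a vector of ones. Constants $c,C>0$ depend only on $\pi$ and on the constant $B$ in the assumptions. Limits are taken as $n\to\infty$, and stochastic orders are uniform over the model.

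\section{Regression coefficients under covariate-dependent labeling}\label{sec:upper}

\subsection{Problem setup}\label{sec:setup}

We observe $n$ independent labeled records $(W_i,Y_i)$ with law $P$. A data holder has an independent sample of $N$ covariate vectors with law $Q$. The conditional law of $Y$ given $W$ is the same in both populations, but the covariate laws may differ.

The vector $W$ consists of two parts, which may overlap. The regressors of interest are $X\in\R^d$. The predictors of the outcome are $Z$, of dimension at most $p$; they may include surrogates and nonlinear terms. The parameter is
\[
\theta=u^\T\Sigma^{-1}\E_Q(XY),\qquad \Sigma=\E_Q(XX^\T),
\]
where $\Sigma$ is invertible and $u$ is the last coordinate vector. The regression of $Y$ on $X$ need not be linear. Replacing $(X,u)$ by $(AX,Au)$, with $A$ known and invertible, changes neither $\theta$ nor the assumptions below. Other contrasts are therefore covered.

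The unlabeled sample is divided into folds $\mathcal I_1,\dots,\mathcal I_K$ of sizes $\pi_1N,\dots,\pi_KN$, without regard to the data. The positive rational vector $\pi$ is fixed. The holder releases only
\[
G_k=\sum_{i\in\mathcal I_k}W_iW_i^\T,\qquad k=1,\dots,K.
\]
If $X$ has an intercept, $G_k$ includes the fold mean, and $K=1$ is the summary used by Yu, Qi and Zhang (2024).

\begin{assumption}[Outcome model]\label{a:out}
$Y=Z^\T\beta+e$, where $\beta$ has at most $s$ nonzero entries. Given $W$, the error $e$ has mean zero, variance at least $1/B$ and sub-Gaussian norm at most $B$. Under both $P$ and $Q$, $\|v^\T Z\|_{\psi_2}\le B\|v\|$ for all $v$. The eigenvalues of $\Omega=\E_P(ZZ^\T)$ are at least $1/B$.
\end{assumption}

Put $\tX=\Sigma^{-1/2}X$, $f=u^\T\Sigma^{-1}X$ and $V=Z^\T\beta$. Let $\Pi$ be the projection in $L_2(Q)$ onto the span of the regressors, and let $\epsilon=V-\Pi V$.

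\begin{assumption}[Target design]\label{a:des}
Under $Q$, one of the following holds.

(a) $\|v^\T\tX\|_{\psi_2}\le B\|v\|$ for all $v$, $\|f\|_{\psi_2}\le B$ and $\|V\|_{\psi_2}\le B$.

(b) $\|\tX\|^2\le Bd$, $|f|\le B$ and $|V|\le B$ almost surely, and $\|\Pi\phi\|_\infty\le B\|\phi\|_\infty$ for all bounded $\phi$.
\end{assumption}

Part (a) is the usual sub-Gaussian condition. Part (b) describes localized designs, such as splines and covariates that are nonzero only in small strata. We write $\mathcal P$ for the class of pairs $(P,Q)$ that satisfy both assumptions. In Sections~\ref{sec:upper} and~\ref{sec:lower} we take $s,p\ge1$ and assume
\begin{equation}\label{eq:growth}
n\le N,\qquad p\le N,\qquad s\log(np)=o(n^{1/2}),\qquad d(\log N)^2\le N.
\end{equation}
We abbreviate $\delta=d/N$.

\subsection{The fold exponent}

Suppose the records of fold $k$ receive a real weight $w_k$. The $r$th cumulant of a weighted average is then proportional to $N^{1-r}q_r(w)$, where
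\[
q_r(w)=\sum_{k=1}^K\pi_kw_k^r .
\]
Let $\mathcal H=\{w\in\R^K:q_1(w)=1\}$. By a \emph{bias monomial} we mean a product $q_{r_1}\cdots q_{r_m}$ with $m\ge1$ and all $r_i\ge2$. Its \emph{order} is $\sum_i(r_i-1)$.

\begin{definition}\label{def:R}
The fold exponent $R=R(\pi)$ is the least integer such that the constant $1$ equals, on $\mathcal H$, a linear combination of bias monomials of order at most $R$.
\end{definition}

\begin{proposition}\label{prop:R}
(a) $R(\pi)$ is at least the number of distinct sums $\sum_{k\in I}\pi_k$ over nonempty sets $I$.

(b) If $M$ is a positive integer and $M\pi$ has integer entries, then $R(\pi)\le M$.

(c) For every $\pi$, $R(\pi)\le K\cdot K!$.

In particular, $R(\pi)=K$ for equal folds, and $R(\pi)=2^K-1$ when $\pi_k=2^{k-1}/(2^K-1)$.
\end{proposition}

\subsection{Methodology}

We have $\theta=\xi^\T\beta$, where $\xi=\E_Q(ZX^\T)\Sigma^{-1}u$. For the mean, the corresponding loading is $\E_Q(Z)$, which a pooled average estimates without bias. Here the loading is nonlinear in the unlabeled moments.

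\medskip
Step 1: Choose finitely many $w^{(m)}\in\mathcal H$ and real $c_m$ such that, with $\bar w=\one$,
\begin{equation}\label{eq:weights}
\sum_mc_m=1,\qquad \sum_mc_m\,q(w^{(m)})=0,\qquad \sum_mc_mw^{(m)}=\bar w,
\end{equation}
for every bias monomial $q$ of order less than $R$. A solution exists for every $\bar w\in\mathcal H$, and it does not depend on the data; see Section~\ref{sec:pfR}.

Step 2: Let $S(w)=N^{-1}\sum_kw_kG_k$, with blocks $S_{XX}(w)$ and $S_{ZX}(w)$. Set
\[
\xi(w)=S_{ZX}(w)S_{XX}(w)^{-1}u,\qquad \widehat\xi=\sum_mc_m\,\xi(w^{(m)}),
\]
where $\xi(w)=0$ if the inverse does not exist.

Step 3: Let $\lambda=C_0\{\log(np)/n\}^{1/2}$ for a large constant $C_0$. From the labeled sample, compute the lasso estimator $\widehat\beta$ with penalty $\lambda$, and $\widehat\Omega=n^{-1}\sum_iZ_iZ_i^\T$. Let $\widehat v$ minimize $v^\T\widehat\Omega v$ subject to
\[
\|\widehat\Omega v-\widehat\xi\|_\infty\le\lambda\|\widehat\xi\|,\qquad \max_{i\le n}|v^\T Z_i|\le n^{1/4},
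\]
with $\widehat v=0$ if the constraints are infeasible.

Step 4: With $\widehat e_i=Y_i-Z_i^\T\widehat\beta$, set
\[
\widehat\theta=\widehat\xi^\T\widehat\beta+n^{-1}\sum_{i=1}^n(\widehat v^\T Z_i)\widehat e_i,\qquad
\widehat\sigma^2=n^{-1}\sum_{i=1}^n(\widehat v^\T Z_i)^2\widehat e_i^{\,2}.
\]

Steps 3 and 4 are the debiasing method of Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018), applied to the estimated loading.

\begin{remark}[Two unequal folds]
Take $\pi=(1/3,2/3)$, so that $R=3$. Compute the loading from the small fold, the large fold and the whole sample, and combine them with coefficients $1/2$, $-4$ and $9/2$. This meets the first two conditions in \eqref{eq:weights}, which determine the rate. The third condition only minimizes the leading variance.
\end{remark}

\subsection{Asymptotic theory}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:out} and~\ref{a:des} and condition \eqref{eq:growth} hold.

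(a) If \eqref{eq:weights} holds with a fixed $\bar w\in\mathcal H$, then
\[
\widehat\xi^\T\beta-\theta=N^{-1}\sum_{k=1}^K\bar w_k\sum_{i\in\mathcal I_k}f_i\epsilon_i+O_p\{\delta^{R}+(\delta/N)^{1/2}\}.
\]

(b) $\widehat\theta-\theta=O_p(n^{-1/2}+\delta^R)$.

(c) If also $n/N\to0$, $n^{1/2}\delta^R\to0$ and $\|\xi\|_\infty\ge1/B$, then $n^{1/2}(\widehat\theta-\theta)/\widehat\sigma\to_d\mathcal N(0,1)$.
\end{theorem}

When the regressor of interest is a coordinate of $Z$, the corresponding entry of $\xi$ is one, so the last condition in (c) is mild.

\begin{remark}[Inference from Gram matrices alone]
Suppose the response $V$ is itself recorded in the released tables, so that $\beta$ is known. The asymptotic variance involves fourth moments, which are not released, but the folds supply a studentization. Let $\widehat\theta_k$ be the value of $\widehat\xi^\T\beta$ when $\bar w$ has entry $1/\pi_k$ in position $k$ and zeros elsewhere. Let $\bar\theta=\sum_k\pi_k\widehat\theta_k$. Suppose $K\ge2$, $N^{1/2}\delta^R\to0$ and $\E_Q(f^2\epsilon^2)\ge c$. By part (a), the $\widehat\theta_k$ are asymptotically independent and normal, with variances proportional to $1/\pi_k$. Hence
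\[
(\bar\theta-\theta)\Big/\Big\{(K-1)^{-1}\sum_k\pi_k(\widehat\theta_k-\bar\theta)^2\Big\}^{1/2}\to_d t_{K-1},
\]
as in the method of batch means; compare Ibragimov and M\"uller (2010).
\end{remark}

\section{Limits of inference from fold summaries}\label{sec:lower}

\subsection{The minimax rate}

We call $r_n$ a \emph{lower bound} over a class if, for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup_{(P,Q)}\ \Pr(|\widetilde\theta-\theta|\ge cr_n)\ge1/4 .
\]
The supremum is over the class. The infimum is over all functions of the labeled records and $G_1,\dots,G_K$. In this section $B$ exceeds a constant that depends only on $\pi$.

\begin{theorem}\label{thm:lower}
Under \eqref{eq:growth}, $n^{-1/2}+(d/N)^{R(\pi)}$ is a lower bound over $\mathcal P$, and is therefore the minimax rate. The bound holds already for scalar $Z$ and for covariate laws with $1/2\le dQ/dP\le2$.
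\end{theorem}

\begin{remark}[Why the exponents agree]
Definition~\ref{def:R} expresses an alternative. If the constant $1$ is not in the span of the bias monomials up to some order, a linear functional separates it from them. That functional is a jackknife that removes the bias up to this order. If the constant is in the span, there is a polynomial identity among the $q_r$. Read as a differential operator, the identity annihilates the characteristic function of the fold totals in a Poisson model. Applying the operator to a smooth density gives two priors under which these totals have exactly the same law. The priors differ in the expectation of a nonlinear function of the moments. They cannot differ for a linear function, which is why the mean is exempt.
\end{remark}

\begin{remark}[Number of folds]
Let $n\asymp N$ and $d\asymp N^{1-\eta}$ with $0<\eta<1$. Root-$n$ estimation over $\mathcal P$ requires exactly $\lceil1/(2\eta)\rceil$ equal folds. With doubling sizes, $\lceil\log_2\{1+1/(2\eta)\}\rceil$ folds suffice. By Proposition~\ref{prop:R}(c), every choice of sizes needs $K\cdot K!\ge1/(2\eta)$. Doubling is thus optimal up to a factor of order $\log\log(1/\eta)$ as $\eta\to0$.
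\end{remark}

\subsection{Intercepts and sub-Gaussian designs}

Let $\mathcal P_1\subset\mathcal P$ be the subclass in which $d\ge2$ and the first regressor equals one. The fold means are then part of the release. Let $\mathcal P_2\subset\mathcal P_1$ be the subclass that satisfies Assumption~\ref{a:des}(a).

\begin{theorem}\label{thm:int}
Let \eqref{eq:growth} hold.

(a) If $K=1$, the minimax rate over $\mathcal P_1$ is $n^{-1/2}+d/N$.

(b) For every $\pi$ there is a finite $R_1(\pi)$ such that $n^{-1/2}+(d/N)^{R_1(\pi)}$ is a lower bound over $\mathcal P_1$.

(c) If $K=1$ and $d\ge N^{1/2}$, then $\min(d/N,N^{1/2}/d)$ is a lower bound over $\mathcal P_2$.
\end{theorem}

The bound in (c) matches the term $d/N$ of Theorem~\ref{thm:upper} for $d\le N^{3/4}$. It is of larger order than $N^{-1/2}$ whenever $d\gg N^{1/2}$. Hence, for $n\asymp N$, a pooled mean and Gram matrix support root-$n$ estimation over $\mathcal P_2$ if and only if $d=O(N^{1/2})$. Two unequal folds reach $N^{5/6}$.

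\section{Mean estimation under covariate-independent labeling}\label{sec:mean}

We now consider $\vartheta=\E(Y)$ when the two samples have the same covariate law. The estimator of Yu, Qi and Zhang (2024) for this case uses the labeled data only through the first and second moments of each fold. They note that known analyses without cross-fitting need sparsity below about $n^{1/2}$. We show that this barrier applies to every method based on pooled labeled moments.

Let $X\in\R^d$ be $\mathcal N(0,I)$ with probability $1/2$, and zero otherwise. Fix $v>0$. Let $\mathcal M(v)$ be the class of laws with this covariate distribution and $Y=\vartheta+X^\T\beta+w$, where
\[
|\vartheta|\le1,\quad \var(X^\T\beta)\le v,\quad \E(w)=0,\quad \E(Xw)=0,\quad \E(w^2)=1,\quad \|w\|_{\psi_2}\le2 .
\]

\begin{theorem}\label{thm:mean}
Suppose $d/n^{1/2}\to\infty$ and $d/n\to0$. Let $\widetilde\vartheta$ range over all functions of the unlabeled data and the pooled Gram matrix of $(1,X_i,Y_i)_{i\le n}$. Then
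\[
\inf_{\widetilde\vartheta}\ \sup_{\mathcal M(v)}\ n\,\E(\widetilde\vartheta-\vartheta)^2\to1+v .
\]
\end{theorem}

The limit is the worst-case risk of the labeled sample mean. Knowing the entire covariate law therefore gives no worst-case gain. In contrast, when $d\log d=o(n)$ and $N/n\to\infty$ at most polynomially fast, Theorem~1 of Yu, Qi and Zhang (2024) gives asymptotic variance $1$ from fold-wise labeled moments.

\section{Discussion}

When a sample is shared through its first two moments, the way it is split limits what can be learned. For a mean, the labeled sample must be split in high dimensions and the unlabeled sample need not be. For a regression coefficient, the unlabeled sample must be split, and the sizes of its folds determine the minimax rate. A data holder who can publish a few tables can enlarge the feasible dimension considerably by making the folds unequal.

Several questions remain. For $K\ge2$ we have not determined the exact exponent over $\mathcal P_1$ or $\mathcal P_2$; it may exceed $R(\pi)$. The regression results assume a correct outcome model, and their lower bounds use covariate laws that differ between the samples. The theory is also asymptotic with $K$ fixed. High-order jackknife coefficients can be large, so the choice of folds in finite samples needs separate study.

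\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing. \emph{J. R. Stat. Soc. B} 80, 597--623.
\item Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Camb. Phil. Soc.} 95, 473--480.
\item Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.
\item Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. \emph{Ann. Statist.} 46, 1541--1572.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. Preprint.
\item Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
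\item Chen, K. and Zhang, Y. (2025). Semi-supervised linear regression: enhancing efficiency and robustness in high dimensions. \emph{Biometrics} 81, ujaf113.
\item \emph{Consistent regression involving random effects without retaining individual records} (2026). arXiv:2612.32361.
\item Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Rev. Econ. Stud.} 82, 991--1030.
\item Furstenberg, H. (1981). \emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}. Princeton University Press.
\item Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.
\item Hu, W., Wang, R., Li, W. and Miao, W. (2026). Semiparametric efficient fusion of individual data and summary statistics. \emph{J. Am. Statist. Assoc.}
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econ. Statist.} 28, 453--468.
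\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.
\item Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory} 66, 4392--4418.
\item Koltchinskii, V. (2022). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.
\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
\item Lempel, A., Even, S. and Cederbaum, I. (1967). An algorithm for planarity testing of graphs. In \emph{Theory of Graphs}, 215--232. Gordon and Breach.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
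\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.} 262, 2272--2288.
\item Mumford, D. (1976). \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer.
\item Quenouille, M. H. (1956). Notes on bias in estimation. \emph{Biometrika} 43, 353--360.
\item Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. \emph{IEEE Trans. Inform. Theory} 59, 3434--3447.
\item Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Am. Statist. Assoc.} 66, 524--533.
\item Sheng, Y., Sun, Y. and Huang, C.-Y. (2026). Transportable inference using target population summary statistics under covariate shift. arXiv:2603.02474.
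\item Stanley, R. P. (1979). Invariants of finite groups and their applications to combinatorics. \emph{Bull. Am. Math. Soc.} 1, 475--511.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.
\item Yu, F., Qi, Z. and Zhang, Y. (2024). Semi-supervised inference using unlabeled summary statistics. arXiv:2411.15691.
\item Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. \emph{Ann. Statist.} 47, 2538--2566.
\item Zhang, Y. and Bradic, J. (2022). High-dimensional semi-supervised learning: in search of optimal inference of the mean. \emph{Biometrika} 109, 387--403.
\end{list}}

\newpage
\appendix
\begin{center}\Large\bf Supplementary material\end{center}

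\section{Proof of results in Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{prop:R} and existence of the weights}\label{sec:pfR}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
(a) Let $\pi_I=\sum_{k\in I}\pi_k$. Take $w_k=1/\pi_I$ on $I$ and $w_k=0$ elsewhere. Then $w\in\mathcal H$, and a bias monomial of order $j$ equals $\pi_I^{-j}$. The identity in Definition~\ref{def:R} thus gives a polynomial of degree at most $R$, with constant term one, that vanishes at every $1/\pi_I$.

(b) List each $w_k$ exactly $M\pi_k$ times. These $M$ numbers have power sums $Mq_r$, and their elementary symmetric polynomial of degree $M+1$ is zero. Newton's identities write that polynomial as a combination of products of power sums of total degree $M+1$. The coefficient of $(Mq_1)^{M+1}$ is $1/(M+1)!$. On $\mathcal H$ this term is a nonzero constant, and every other term is a multiple of a bias monomial of order at most $M$.

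(c) The polynomials $q_2,\dots,q_{K+1}$ have no common complex zero except the origin. To see this, group the equal nonzero $w_k$. The total weight of each group is positive, and a Vandermonde determinant gives a contradiction.

These polynomials therefore form a homogeneous system of parameters. Hence $\R[w]$ is a free module over $\R[q_2,\dots,q_{K+1}]$, with a homogeneous basis whose size is the product $D=(K+1)!$ of their degrees (Stanley, 1979). The Cayley--Hamilton theorem for multiplication by $q_1$ gives $q_1^D+\sum_{i=1}^Dh_iq_1^{D-i}=0$. Here $h_i$ is a polynomial in $q_2,\dots,q_{K+1}$ that is homogeneous of degree $i$ in $w$. Each of its monomials has at least $i/(K+1)$ factors, and so has order at most $iK/(K+1)\le K\cdot K!$. Now restrict to $\mathcal H$.

The two special cases follow from (a) and (b), with $M=K$ and $M=2^K-1$.
\end{proof}

We next solve \eqref{eq:weights}. Consider the space of functions on $\mathcal H$ spanned by $1$, the coordinates $w_k$, and the bias monomials of order less than $R$. By the minimality of $R$, some linear functional $\mathcal L$ on this space has $\mathcal L1=1$ and vanishes on those monomials.

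Put $h_k=\bar w_k-\mathcal Lw_k$. Then $\sum_k\pi_kh_k=0$, so $h$ is tangent to $\mathcal H$. The derivative at $\one$ in direction $h$ sends $w_k$ to $h_k$. It annihilates $1$ and every $q_r$, and hence every bias monomial. Adding it to $\mathcal L$ gives a functional with the values required in \eqref{eq:weights}. Finally, point evaluations span the dual of any finite-dimensional space of functions.

\subsection{An auxiliary lemma for Theorem~\ref{thm:upper}}

Expectations in this subsection are under $Q$. Under Assumption~\ref{a:des}(a), call a function of $W$ \emph{tame} if each of its moments is bounded by a constant that does not depend on $d$ or $N$. Under Assumption~\ref{a:des}(b), call it tame if its supremum norm is so bounded. In both cases:
\begin{itemize}
\item Sums and products of tame functions are tame, as are functions dominated by a tame function.
\item If $\phi$ is tame, so is $\Pi\phi=\tX^\T\E(\tX\phi)$. In case (a) this follows from $\|\E(\tX\phi)\|^2\le\E\phi^2$.
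\item The functions $f$, $\epsilon$ and $\|\tX\|/d^{1/2}$ are tame.
\item If $\phi$ is tame, then $\E\{|\phi|(v^\T\tX)^2\}\le C\|v\|^2$.
\end{itemize}
The following bound is in the spirit of the graph sums of Mingo and Speicher (2012).

\begin{lemma}\label{lem:graph}
Fix a connected multigraph with $b$ vertices and $m$ edges, loops allowed. Attach to each vertex $v$ an independent copy $W_v$ of $W$ and a tame function $\phi_v$. Then
\[
\Big|\E\prod_{\text{edges }vv'}\tX_v^\T\tX_{v'}\prod_v\phi_v(W_v)\Big|\le Cd^{\,m-b+1}.
\]
\end{lemma}

\begin{proof}
Choose a root $o$, omit $\phi_o$, and let $\Phi(W_o)$ be the conditional expectation of the product given $W_o$. It suffices to show that $d^{-(m-b+1)}\Phi$ is tame. We use induction on $m$. The case $m=0$ is trivial.

A loop at $v$ contributes $\|\tX_v\|^2$, which is $d$ times a tame function, so it can be removed. If $v$ is a cut vertex, split the graph into two connected graphs that share only $v$ and each have an edge, the first containing $o$. Apply the induction hypothesis to the second, rooted at $v$. Absorb the resulting tame function at $v$, and apply the hypothesis to the first. The exponents $m-b+1$ of the two graphs add. If the graph is a single edge $ov$, then $\Phi=\Pi\phi_v$ is tame.

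There remains a graph with at least two edges, no loop and no cut vertex. Fix an edge $ot$. The vertices can be ordered with $o$ first and $t$ last, so that every other vertex has an earlier and a later neighbor (Lempel, Even and Cederbaum, 1967). Direct the fixed edge from $t$ to $o$, and all other edges forward. Each $v\ne o$ then has $r\ge1$ incoming and $r'\ge1$ outgoing edges. Associate with it the matrix
\[
M_v=\E\{\phi_v\,\tX^{\otimes r'}(\tX^{\otimes r})^\T\}.
\]
View a tensor $A$ of order $r$ as a family of vectors $A_I\in\R^d$. The Cauchy--Schwarz inequality gives $\langle A,\tX^{\otimes r}\rangle^2\le\|\tX\|^{2r-2}\sum_I(A_I^\T\tX)^2$. Therefore $\E\{|\phi_v|\langle A,\tX^{\otimes r}\rangle^2\}\le Cd^{r-1}\|A\|^2$. A second application gives $\|M_v\|\le Cd^{\deg(v)/2-1}$.

To compute $\Phi$, start from $\tX_o^{\otimes(\deg(o)-1)}$. Apply the matrices $M_v$ in order, each tensored with the identity on the other open edges. Then take the inner product with $\tX_o$. Since the degrees sum to $2m$,
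\[
|\Phi|\le\|\tX_o\|^{\deg(o)}\prod_{v\ne o}\|M_v\|\le C(\|\tX_o\|/d^{1/2})^{\deg(o)}d^{\,m-b+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
(a) Fix $w\in\mathcal H$, and write $w_{(i)}$ for the weight of unlabeled record $i$. Put
\[
a=\Sigma^{-1/2}u,\qquad \Delta=N^{-1}\sum_iw_{(i)}(\tX_i\tX_i^\T-I),\qquad g=N^{-1}\sum_iw_{(i)}\tX_i\epsilon_i .
\]
Then $\xi(w)^\T\beta-\theta=a^\T(I+\Delta)^{-1}g$ whenever the inverse exists. We have $\|a\|\le C$ and $\E\|g\|^2\le C\delta$. The standard bounds for sample covariances of sub-Gaussian or bounded vectors (Vershynin, 2018, Chapters 4 and 5), applied to each fold, give $\|\Delta\|=O_p\{(\delta\log N)^{1/2}\}$. By \eqref{eq:growth} this is $O_p(\delta^{1/4})$. Hence
\begin{equation}\label{eq:neumann}
\xi(w)^\T\beta-\theta=\sum_{j=0}^{4R-1}(-1)^jT_j(w)+O_p(\delta^R),\qquad T_j(w)=a^\T\Delta^jg .
\end{equation}

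We first compute the mean of $T_j$ for $j\ge1$. It is multilinear in $j+1$ centered weighted averages. A joint cumulant of $r\ge2$ entries of these averages equals $N^{1-r}q_r(w)$ times the corresponding cumulant of entries of $\tX\tX^\T$ and $\tX\epsilon$. The moment--cumulant formula gives
\begin{equation}\label{eq:cum}
\E T_j(w)=\sum_\sigma N^{-o(\sigma)}q_\sigma(w)\,C_\sigma .
\end{equation}
Here $\sigma$ ranges over partitions of the $j+1$ positions without singletons, and $q_\sigma$ is the product of $q_r$ over the block sizes $r$. This is a bias monomial of order $o(\sigma)=j+1-|\sigma|$, where $|\sigma|$ is the number of blocks. The number $C_\sigma$ does not depend on $w$.

Expressing cumulants through moments writes $C_\sigma$ as a combination, with bounded coefficients, of the quantities
\[
\E\Big\{f(W_{\tau(1)})\prod_{l=1}^j\tX_{\tau(l)}^\T\tX_{\tau(l+1)}\;\epsilon(W_{\tau(j+1)})\Big\}.
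\]
Here $\tau$ refines $\sigma$, $\tau(l)$ is the block containing $l$, and each block has its own independent copy of $W$. The associated graph is connected, with $j$ edges and $|\tau|\ge|\sigma|$ vertices. Lemma~\ref{lem:graph} gives $|C_\sigma|\le Cd^{o(\sigma)}$. By \eqref{eq:weights}, the terms with $o(\sigma)<R$ cancel across the $w^{(m)}$. Thus
\begin{equation}\label{eq:bias}
\Big|\sum_mc_m\E T_j(w^{(m)})\Big|\le C\delta^R .
\end{equation}

The variance of $T_j$ has an expansion of the form \eqref{eq:cum}. It runs over partitions $\sigma$ of $2j+2$ positions that have no singletons and have a block meeting both copies of $T_j$. Now $o(\sigma)=2j+2-|\sigma|\ge j+1$. Let $\tau$ refine $\sigma$. If a block of $\tau$ meets both copies, its graph is connected, and Lemma~\ref{lem:graph} gives the exponent $2j-|\tau|+1$. Otherwise the graph has two components and the exponent is $2j-|\tau|+2$, but then $|\tau|\ge|\sigma|+1$. In both cases the exponent is at most $o(\sigma)-1$. Therefore
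\begin{equation}\label{eq:var}
\var\,T_j(w)\le C\delta^{j}/N .
\end{equation}
Finally, $T_0$ is linear in $w$, so $\sum_mc_mT_0(w^{(m)})=T_0(\bar w)$, which is the stated leading term. Combine \eqref{eq:neumann}, \eqref{eq:bias} and \eqref{eq:var}.

(b) Since $p\le N$, the unlabeled sample Gram matrix of $Z$, divided by $N$, has operator norm $O_p(1)$. The same holds for $\tX$. By the Cauchy--Schwarz inequality, so does $N^{-1}\sum_iw_{(i)}Z_i\tX_i^\T$. Thus $\|\widehat\xi\|=O_p(1)$.

The vector $v_0=\Omega^{-1}\widehat\xi$ is independent of the labeled sample. Bernstein's inequality and a union bound show that it is feasible in Step 3 with probability tending to one. Hence $\widehat v^\T\widehat\Omega\widehat v=O_p(1)$. Under Assumption~\ref{a:out} and \eqref{eq:growth}, the lasso satisfies $\|\widehat\beta-\beta\|_1=O_p(s\lambda)$ (Bickel, Ritov and Tsybakov, 2009; Rudelson and Zhou, 2013). Now
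\[
\widehat\theta-\theta=(\widehat\xi^\T\beta-\theta)+n^{-1}\sum_{i=1}^n(\widehat v^\T Z_i)e_i+(\widehat\xi-\widehat\Omega\widehat v)^\T(\widehat\beta-\beta).
\]
The first term is $O_p(N^{-1/2}+\delta^R)$ by (a). Given all covariates, the second is centered with variance $O_p(1/n)$. The third is $O_p(s\lambda^2)=o_p(n^{-1/2})$.

(c) Only the second term now matters. Choose $l$ with $|\xi_l|\ge1/B$. Since $\E_Q(Z_l^2\|\tX\|^2)\le Cd$ and $\|\Delta\|=o_p(1)$, we have $\widehat\xi_l-\xi_l=o_p(1)$. The constraint in Step 3 and the inequality $(\widehat\Omega\widehat v)_l^2\le\widehat\Omega_{ll}\,\widehat v^\T\widehat\Omega\widehat v$ keep $\widehat v^\T\widehat\Omega\widehat v$ away from zero, with probability tending to one. The same is then true of
\[
\sigma_n^2=n^{-1}\sum_i(\widehat v^\T Z_i)^2\var(e_i\mid W_i).
\]
The bound $|\widehat v^\T Z_i|\le n^{1/4}$ gives Lyapunov's condition conditionally on the covariates. By Chebyshev's inequality it also gives $n^{-1}\sum_i(\widehat v^\T Z_i)^2e_i^2=\sigma_n^2+o_p(1)$. Finally, $\max_i|\widehat e_i-e_i|=O_p\{s\log(np)/n^{1/2}\}=o_p(1)$, so $\widehat\sigma/\sigma_n\to_p1$.
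\end{proof}

\section{Proof of results in Section~\ref{sec:lower}}

\subsection{Auxiliary lemmas}

Let $\mathcal U$ be a finite set of nonzero real numbers. We treat two cases together. In the case without an intercept, $\varphi(x)=x^2$. In the case with an intercept, $\varphi(x)=(x,x^2)$ and $\mathcal U=-\mathcal U$.

For $\nu\in[1,2]^{\mathcal U}$ and $L>0$, let $M_{kx}$ be independent Poisson variables with means $L\pi_k\nu_x$. Define the fold totals $T_k=\sum_xM_{kx}\varphi(x)$. The characteristic function of $T=(T_1,\dots,T_K)$ is
\begin{equation}\label{eq:cf}
\exp\Big\{L\sum_{x\in\mathcal U}\nu_xz_x(t)\Big\},\qquad z_x(t)=\sum_{k=1}^K\pi_k\{e^{\mathrm i\,t_k^\T\varphi(x)}-1\}.
\end{equation}
Put $\mu(\nu)=\sum_xx^2\nu_x$ and $F(\mu)=1/(1+\mu)$.

Let $r\ge1$ be an integer. We call a real polynomial $A$ in the variables $(z_x)_{x\in\mathcal U}$ an \emph{$r$-relation} if:
\begin{itemize}
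\item[(i)] $A\{z(t)\}=0$ for all $t$;
\item[(ii)] the polynomial $y\mapsto A\{(x^2y)_x\}$ is nonzero, with lowest term $a_Dy^D$;
\item[(iii)] every monomial of $A$ has degree at least $D-r$.
\end{itemize}
Constants below may depend on $\mathcal U$ and $A$, which will be determined by $\pi$.

\begin{lemma}\label{lem:prior}
Suppose an $r$-relation exists. For all large $L$, there are priors $\rho_+$ and $\rho_-$ on $[1,2]^{\mathcal U}$ under which $T$ has the same law and
\[
|\E_+F(\mu)-\E_-F(\mu)|\ge cL^{-r}.
\]
In the case with an intercept, both priors can be taken invariant under $x\mapsto-x$.
\end{lemma}

\begin{proof}
Fix a smooth probability density $\rho$ with compact support in $(1,2)^{\mathcal U}$. Set
\[
h=L^{D-r}A(-\nabla/L)\rho .
\]
By (iii), $\int|h|\le C$ for $L\ge1$. Integration by parts gives $\int h\psi=L^{D-r}\int\rho\,A(\nabla/L)\psi$ for every smooth $\psi$.

Take $\psi$ to be \eqref{eq:cf}, as a function of $\nu$. Then $A(\nabla/L)\psi=A\{z(t)\}\psi=0$. So $h$ annihilates the characteristic function at every $t$. The case $t=0$ gives $\int h=0$.

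Next take $\psi=F\{\mu(\nu)\}$. Differentiation in $\nu_x$ acts on it as $x^2\,d/d\mu$, so by (ii),
\[
\int hF(\mu)=L^{-r}\Big\{a_D\int\rho\,F^{(D)}(\mu)+O(L^{-1})\Big\}.
\]
The integral on the right is nonzero, because $F^{(D)}$ has constant sign.

The positive and negative parts of $h$ have the same mass, which is positive and at most $C$. Normalize them to obtain $\rho_+$ and $\rho_-$. In the case with an intercept, average each prior with its reflection. Reflection fixes $\mu$ and changes the sign of the first component of every $T_k$, so both conclusions persist.
\end{proof}

\begin{lemma}\label{lem:red}
Suppose an $r$-relation exists. Then $n^{-1/2}+\delta^r$ is a lower bound over $\mathcal P$ in the case without an intercept, and over $\mathcal P_1$ in the case with one. The bound holds with scalar $Z$ and $1/2\le dQ/dP\le2$.
\end{lemma}

\begin{proof}
\emph{The model.} Let $J$ be the number of nonconstant regressors, so that $J=d$ or $J=d-1$. Denote them by $X'$, and let $\mathbf e_j$ be the coordinate vectors of $\R^J$. Put $\alpha=1/\{20K(1+2|\mathcal U|)\}$. For $\nu_1,\dots,\nu_J\in[1,2]^{\mathcal U}$, define $Q$ by
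\[
(X',Z)=\begin{cases}
\pm(J^{1/2}\mathbf e_j,\,1)&\text{with probability }\alpha/(2J)\text{ for each sign and each }j,\\
(xJ^{1/2}\mathbf e_j,\,0)&\text{with probability }\alpha\nu_{jx}/J\text{ for each }x\in\mathcal U\text{ and each }j,\\
(0,0)&\text{otherwise.}
\end{cases}
\]
Let $Y=Z+e$ with independent standard normal $e$, so that $\beta=1$. Give the labeled covariates the same law with all $\nu_{jx}=1$. Then $P$ does not depend on $\nu$, and $1/2\le dQ/dP\le2$. After a known rotation of $X'$, we may take $u=J^{-1/2}\one$ on these coordinates.

Write $\mu_j=\mu(\nu_j)$. We have $\E_Q(X'X'^\T)=\alpha\,\mathrm{diag}(1+\mu_j)$ and $\E_Q(X'_jZ)=\alpha J^{-1/2}$. Without an intercept, therefore,
\[
\theta=\bar F:=J^{-1}\sum_jF(\mu_j).
\]
At most one $X'_j$ is nonzero, $|X'_j|\le CJ^{1/2}$ and $\E_Q|X'_j|\le CJ^{-1/2}$. These facts give Assumption~\ref{a:des}(b). Assumption~\ref{a:out} is immediate.

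With an intercept, let $\Pi_0$ and $f_0$ be the projection and weight for $X'$ alone. The function $\psi=1-\Pi_01$ is bounded and equals one on the zero record, so $\E_Q\psi^2\ge1/2$. Adding the intercept adds the projection onto $\psi$. It replaces $f_0$ by $f_0-\zeta\psi/\E_Q\psi^2$, where
\[
\zeta=\E_Qf_0=J^{-1}\sum_jF(\mu_j)\sum_xx\nu_{jx}.
\]
So Assumption~\ref{a:des}(b) still holds. Since $\E_QZ=0$ and $\Pi_0Z=\alpha f_0$, we have $\E_Q(\psi Z)=-\alpha\zeta$. Hence
\begin{equation}\label{eq:zeta}
\theta=\bar F+\alpha\zeta^2/\E_Q\psi^2 .
\end{equation}

\emph{Poissonization.} Each $G_k$ is a fixed function of the records in fold $k$ with $(X',Z)\ne0$. Their number is binomial, with success probability at most $1/(20K)$. The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour and Hall, 1984). At a total cost of $1/20$, we may therefore take the counts of all nonzero record types to be independent Poisson variables.

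Put $L=\alpha N/J$, which tends to infinity. For each $j$, the records of the second kind produce a vector $T^{(j)}$ with characteristic function \eqref{eq:cf} at $\nu_j$. The matrices $G_k$ are functions of these vectors and of the counts of records of the first kind. The law of those counts does not involve $\nu$. Draw the $\nu_j$ independently from $\rho_+$, or independently from $\rho_-$. By Lemma~\ref{lem:prior}, all these variables and the labeled sample have the same joint law in the two cases.

\emph{Separation.} Let $\widehat\mu_j$ be $L^{-1}$ times the sum over folds of the $x^2$-components of $T^{(j)}$. It is nonnegative and satisfies $\E(\widehat\mu_j-\mu_j)^2\le C/L$. Put $\widehat F=J^{-1}\sum_jF(\widehat\mu_j)$. Under either prior, $\bar F-\widehat F$ is an average of $J$ independent terms. Since $F$ is $1$-Lipschitz on $[0,\infty)$, its variance is at most $C/(JL)\le C/N$. Its two means $m_+$ and $m_-$ satisfy
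\[
\gamma:=|m_+-m_-|\ge c\delta^r,
\]
because $\widehat F$ has the same law under both priors. With an intercept, the symmetry of the priors gives $\E\zeta^2\le C/J$.

Suppose that $\delta^r\ge C_1N^{-1/2}$ for a large constant $C_1$. Then $J\ge C_1N^{1/2}/2$. By Chebyshev's inequality, Markov's inequality and \eqref{eq:zeta}, we have $|\theta-\widehat F-m_\pm|\le\gamma/4$ with probability at least $0.9$ under the respective prior.

For any estimator, $\widetilde\theta-\widehat F$ has the same law under both priors. For one of the two signs, it is at distance at least $\gamma/2$ from $m_\pm$ with probability at least $1/2$. Under that prior, $|\widetilde\theta-\theta|\ge\gamma/4$ with probability at least $0.4$. In the original model the probability is at least $0.35$.

\emph{The parametric term.} Take all $\nu_{jx}=1$, and compare $\beta=1$ with $\beta=1+n^{-1/2}/2$. The two values of $\theta$ differ by a constant multiple of $n^{-1/2}$. The Kullback--Leibler divergence between the two experiments is at most $1/8$. Le Cam's two-point bound shows that $n^{-1/2}$ is a lower bound. This also covers the case $\delta^r<C_1N^{-1/2}$, since $n\le N$.
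\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We construct an $R$-relation in the case without an intercept. A bias monomial of order at most $R$ has degree at most $2R$ in $w$. Evaluate the identity of Definition~\ref{def:R} at $w/q_1(w)$ and multiply by $q_1^{2R}$. This gives
\begin{equation}\label{eq:hom}
q_1^{2R}-\sum_{(r_1,\dots,r_m)}c_{r_1,\dots,r_m}\;q_1^{2R-\sum_ir_i}\,q_{r_1}\cdots q_{r_m}=0 .
\end{equation}
It is an identity between polynomials in $w$, so it holds for complex $w$. Regard the left side as a polynomial in formal variables $q_1,\dots,q_{2R}$. Each monomial has degree $2R-\sum_i(r_i-1)\ge R$.

Take $\mathcal U=\{l^{1/2}:1\le l\le2R\}$ and $w_k=e^{\mathrm it_k}-1$. The binomial theorem gives
\[
z_{l^{1/2}}(t)=\sum_{r=1}^l\binom lrq_r(w),\qquad l=1,\dots,2R .
\]
This is an invertible linear change of variables. Let $A$ be the left side of \eqref{eq:hom}, written in the variables $z$. Property (i) follows. The point $z_{l^{1/2}}=ly$ corresponds to $q=(y,0,\dots,0)$, where $A$ equals $y^{2R}$. Thus (ii) holds with $D=2R$, and (iii) holds with $r=R$. Apply Lemma~\ref{lem:red} and Theorem~\ref{thm:upper}(b).
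\end{proof}

\subsection{Proof of Theorem~\ref{thm:int}}

\begin{proof}
(a) Take $\mathcal U=\{\pm1,\pm\sqrt2\}$ and
\[
A=(1+z_1)^2(1+z_{-1})^2-(1+z_{\sqrt2})(1+z_{-\sqrt2}).
\]
The lists $(1,1,-1,-1)$ and $(\sqrt2,-\sqrt2)$ have the same sum and the same sum of squares. So (i) holds when $K=1$. At $z_x=x^2y$ we have $A=2y^2+4y^3+y^4$, and $A$ has no constant term. Thus $A$ is a $1$-relation. Apply Lemma~\ref{lem:red} and Theorem~\ref{thm:upper}(b).

(b) It suffices to find $\mathcal U$ and $A$ with properties (i) and (ii), since (iii) then holds with $r=D$. For nonzero complex $a_k,b_k$ and integer $x$, put $g_k(x)=a_k^xb_k^{x^2}$. Let $H=2K+1$.

We use a classical recurrence theorem (Furstenberg, 1981, Chapter 1). Given finitely many real numbers, there is a positive integer $m$ such that their products with $m$ and with $m^2$ are all arbitrarily close to integers. By compactness of the torus, $m$ can be bounded in terms of the accuracy and the number of real numbers. So there is $M$, depending only on $K$, with the following property. For all $a_k,b_k$, some $m\le M$ makes the arguments of all $a_k^m$ and $b_k^{m^2}$ at most $1/(2H^2)$ in absolute value. At $x=m,2m,\dots,Hm$, every $g_k(x)$ then has argument at most $1$ in absolute value, so $\operatorname{Re}g_k(x)\ge|g_k(x)|/2$.

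Let $\mathcal U=\{\pm1,\dots,\pm HM\}$ and $y\ge1$. Suppose that
\[
\Big|\sum_k\pi_kg_k(x)-1-yx^2\Big|\le1\qquad\text{for all }x\in\mathcal U .
\]
Then $\max_k\log|g_k(x)|=\log y+O(1)$ at $x=m,\dots,Hm$, with a bound that depends only on $\pi$. Some index $k$ attains the maximum at three of these $2K+1$ points. But $\log|g_k(x)|$ is a polynomial in $x$ of degree at most two that vanishes at zero. Lagrange extrapolation from the three points gives $0=\log y+O(1)$. This is false for large $y$.

For such $y$, the point $(yx^2)_{x\in\mathcal U}$ lies outside the closure of the image of
\[
(a,b)\mapsto\Big(\sum_k\pi_kg_k(x)-1\Big)_{x\in\mathcal U}.
\]
The image of a morphism of complex varieties is constructible, so its Euclidean and Zariski closures agree (Mumford, 1976, Chapter 2). Hence some polynomial vanishes on the image but not at that point. The map and the point are real. Taking the real or imaginary parts of the coefficients gives a real polynomial with the same properties. Every $z(t)$ lies in the image, so (i) and (ii) hold.

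(c) Write $X=(1,U,X_d)$ with $U\in\R^J$ and $J=d-2$. Let $Z$ be scalar and $Y=Z+e$ with independent standard normal $e$. Let $\Lambda$ be the $2\times2$ matrix with zero diagonal and unit off-diagonal entries. For small $h\ge0$ and $\Theta\in\R^{J\times2}$, let a record be of either of two types with equal probability:
\begin{align*}
&\text{type 1:}\quad U\sim\mathcal N(0,I),\quad (X_d,Z)^\T\mid U\sim\mathcal N(\Theta^\T U,\ I+h\Lambda);\\
&\text{type 2:}\quad U=0,\quad (X_d,Z)^\T\sim\mathcal N\{0,\ I-(1-2J/N)h\Lambda\}.
\end{align*}
The residual covariance of $(X_d,Z)$ after projection on $(1,U)$ is $I+(hJ/N)\Lambda$. Hence $\theta=hJ/N$.

Give the rows of $\Theta$ independent centered normal priors with covariance $J^{-1}I-2N^{-1}(I+h\Lambda)$. Fix the labeled law at $h=0$ and $\Theta=0$. With probability tending to one, $\|\Theta\|\le2$, and the pair $(P,Q)$ then belongs to $\mathcal P_2$.

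Reveal the types and all $U_i$. Let $N_1$ be the number of records of type 1, and put $G=\sum_iU_iU_i^\T$. Decompose the $N\times2$ matrix of the values $(X_d,Z)$ orthogonally. The release is a function of the revealed variables and of the following three conditionally independent statistics. We compare their laws at $h$ and at $0$.

The first is the least squares estimator of $\Theta$ from the regression on $U$. It is centered normal, with covariance
\[
J^{-1}I+(G^{-1}-2N^{-1}I)\otimes(I+h\Lambda).
\]
We have $\|G^{-1}-2N^{-1}I\|=O_p(J^{1/2}N^{-3/2})=o_p(1/J)$. The total variation distance between the two laws is at most a constant times the Frobenius norm of the relative change in covariance. This is $O_p(hJ^2N^{-3/2})$.

The second consists of the components along two unit vectors. These are the normalized residual of the type-1 indicator after projection on the columns of $U$, and the normalized type-2 indicator. The components are centered bivariate normal vectors, and their laws change by $O(h)$.

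The third is a sum of two independent $2\times2$ Wishart matrices, with $N_1-J-1$ and $N-N_1-1$ degrees of freedom. By the local central limit theorem, its law is within $o_p(1)$ in total variation of the normal law with the same mean and covariance. The mean changes by
\[
\{N_1-J-1-(1-2J/N)(N-N_1-1)\}h\Lambda=O_p(hN^{1/2}).
\]
The covariance of its three distinct entries has eigenvalues of order $N$ and changes by $O(hN)$. So its law changes by $O_p(h)+o_p(1)$.

Choose $h=c\min(1,N^{3/2}/d^2)$ with $c$ small. The two mixtures are then at total variation distance at most $1/3$ for large $N$. Their values of $\theta$ differ by $hJ/N$, which has order $\min(d/N,N^{1/2}/d)$. Le Cam's bound completes the proof.
\end{proof}

\section{Proof of results in Section~\ref{sec:mean}}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The sample mean gives the upper bound. The unlabeled data have a known law, so they can be ignored in the lower bound.

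Let $S=1$ if $X\ne0$, and $S=-1$ otherwise. Fix $M>0$ and $0<v'<v$. For $z\in[-M,M]^2$, take
\[
\vartheta=z_1n^{-1/2},\qquad \eta=z_2n^{1/2}/d,\qquad w=\eta S+(1-\eta^2)^{1/2}e,
\]
where $e$ is an independent standard normal variable. Note that $\eta\to0$. Give $\beta$ the prior $\mathcal N(0,2v'I/d)$. The resulting law belongs to $\mathcal M(v)$ with probability tending to one.

Reveal the $n\times d$ design matrix $\mathbf X$. Write $\mathbf S$ and $\mathbf Y$ for the vectors of signs and outcomes. Put $G=\mathbf X^\T\mathbf X$, and let $\mathbf r$ be the residual of $\one$ after projection on the columns of $\mathbf X$. Then $\mathbf X^\T\mathbf S=\mathbf X^\T\one$, and
\[
\|2G/n-I\|=o_p(1),\qquad \|\mathbf X^\T\one\|^2=\tfrac12nd\{1+o_p(1)\},\qquad \one^\T\mathbf S=O_p(n^{1/2})=o_p(d).
\]
It follows that $\|\mathbf r\|^2=n+O_p(d)$ and $\mathbf r^\T\mathbf S=-d\{1+o_p(1)\}$. The pooled Gram matrix is a function of $\mathbf X$ and three conditionally independent statistics. All approximations below are uniform in $z$.

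The first is $\mathbf r^\T\mathbf Y/\|\mathbf r\|$. It is normal with variance $1-\eta^2$ and mean
\[
\vartheta\|\mathbf r\|+\eta\,\mathbf r^\T\mathbf S/\|\mathbf r\|=z_1-z_2+o_p(1).
\]

The second is $G^{-1}\mathbf X^\T\mathbf Y$. After integration over $\beta$, it is normal with mean $(\vartheta+\eta)G^{-1}\mathbf X^\T\one$ and covariance $2v'I/d+(1-\eta^2)G^{-1}$. Replacing $1-\eta^2$ by $1$ changes this law by $O_p(\eta^2d^{3/2}/n)=O_p(d^{-1/2})$ in total variation. The squared Mahalanobis length of $G^{-1}\mathbf X^\T\one$ is $\{1+o_p(1)\}d^2/(nv')$. Also $(\vartheta+\eta)d/n^{1/2}=z_2+o(1)$. Up to a vanishing error, this statistic is therefore equivalent to one $\mathcal N(z_2,v')$ observation together with noise whose law is free of $z$.

The third is the residual sum of squares from the regression on $(\one,\mathbf X)$. The residual of $\mathbf S$ in this regression has squared length $n+O_p(d)$. Separate the component of $\mathbf Y$ in that direction, and put $m=n-d-2$. The statistic is the sum of $(1-\eta^2)\chi^2_m$ and an independent term equal to
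\[
\eta^2m+O_p(\eta^2d+|\eta|n^{1/2}+1)=\eta^2m+o_p(n^{1/2}).
\]
By the local central limit theorem, its law is within $o_p(1)$ in total variation of $\mathcal N(m,2m)$, which is free of $z$.

For bounded losses, the minimax risk is thus asymptotically at least that of estimating $z_1$ from independent observations $\mathcal N(z_1-z_2,1)$ and $\mathcal N(z_2,v')$, with $z\in[-M,M]^2$. Use squared error truncated at a fixed level, let $M\to\infty$, and then remove the truncation. In this normal location model $z_1$ is the sum of the two means, so the limiting minimax risk is $1+v'$. Finally, let $v'\uparrow v$.
\end{proof}

\end{document}
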